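# A Trichotomy for Anonymous Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In anonymous bandits, a learner sees rewards only as sums over groups of at least $C$ users who were given the same arm. We determine how much such a learner gains by grouping users who resemble each other. Each of $n$ users has a public context and a clear favorite arm, given by an unknown policy from a known class. We prove that every class of finite VC dimension has one of three minimax regret rates, up to factors $n^{o(1)}$:
$$C,\qquad C+C^{1/4}\sqrt n,\qquad \sqrt{Cn},$$
where the last is attained along infinitely many horizons. Two combinatorial conditions decide which rate applies. Thresholds have the first rate, decision trees the second, and linear classifiers in eight or more dimensions the third. For two arms and arbitrary mean rewards, we show that anonymity is asymptotically free exactly when the class has finite star number.

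## 1 Introduction

A system that recommends content or serves ads learns from how its users respond. One way to protect those responses is to release them only in bulk. Esfandiari, Mirrokni and Schneider (2022) formalized this as *anonymous bandits*, where feedback consists of reward totals for groups of at least $C$ users on a common arm. For $N$ users with unrelated preferences, $K$ arms and $T$ rounds, they proved a regret lower bound of $\Omega(N\sqrt{CKT})$. This is a factor $\sqrt C$ above the rate without anonymity.

In that lower bound, the other members of a user's group act purely as noise. Much of the appeal of group anonymity, however, is that users are not unrelated. A system knows public facts about each visitor, such as the page, device or region. If it groups users with the same taste, their responses reinforce each other. The difficulty is that it must form the groups while the tastes are still unknown. For which kinds of preferences does grouping similar users reduce the cost of anonymity, and by how much?

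We answer this question for every class of preferences of finite VC dimension. We keep the rule that feedback is a sum over at least $C$ users on one arm, and a version of the assumption that every arm is popular. Our $n$ users arrive one at a time with public contexts, and each is served once. A user's favorite arm beats the others by a fixed margin and is determined by an unknown policy in a known class $\Pi$. The learner may group any users it has already served. Section 2 gives the formal model.

### 1.1 Our results

Our main result (Theorem 1) is that only three rates occur.

- If $\Pi$ has finite star number, the minimax regret is $\tilde\Theta(C)$.
- If $\Pi$ has infinite star number and is not *scattered*, the minimax regret is $(C+C^{1/4}\sqrt n)\,n^{o(1)}$.
- If $\Pi$ is scattered, the minimax regret is $\tilde O(\sqrt{Cn})$, and this is tight along infinitely many horizons. Here grouping by similarity does no better than grouping at random.

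Roughly, a class is scattered if it allows far more than $p^{-2}$ kinds of users, each with an unusual favorite with probability $p$, such that no kind says much about another. Axis-parallel decision trees have the second rate. Halfspaces have the first rate in dimension 1, the second in dimensions 2 to 5, and the third from dimension 8 on (Theorem 3).

We also consider arbitrary mean rewards (Theorems 5 and 6).

- For *identifying* a good policy, anonymity costs only a lower-order term, for every class of finite VC dimension.
- For *regret* with two arms, it costs only a lower-order term if and only if the star number is finite.

The exponent $1/4$ has a simple source. A reported sum fluctuates by about $\sqrt C$. If $\sqrt C$ users share a favorite arm, we can experiment on them alone, fill the group with users who are already served well, and still see the effect. A policy that errs on an $\varepsilon$ fraction of users is caught by about $1/\varepsilon$ such experiments. The regret is then $\sqrt C/\varepsilon+\varepsilon n$, which balances at $C^{1/4}\sqrt n$.

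The main technical step is to show that such sets of users can be found in every class that is not scattered. Our bounds concern regret only, and we make no claim of computational efficiency.

### 1.2 Related work

The closest work is that of Esfandiari et al. (2022). Badri et al. (2026) study its extension to linear rewards and obtain regret that is optimal up to a factor $\sqrt{CK}$. We know of no earlier bounds for general policy classes. The aggregated anonymous feedback of Pike-Burke et al. (2018) is a different model, in which delays mix the rewards of different arms.

In supervised learning, training on group sums is known as learning from label proportions. Busa-Fekete et al. (2023, 2025) study random groups, and our Lemma 1 is an estimator in the same spirit as theirs. Chen et al. (2023) and Javanmard et al. (2024) show that groups chosen using the features can help with gradient-based and generalized linear learning.

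We borrow several ideas from active learning. The star number is due to Hanneke and Yang (2015), and Foster et al. (2021) connected it to logarithmic regret in contextual bandits with a reward gap. Our Algorithm 2 is disagreement-based elimination (Balcan et al., 2006). Algorithm 1 measures progress by counting distant pairs of policies, following Dasgupta (2005). Our scatter number resembles the statistical query dimension of Blum et al. (1994), with points and hypotheses exchanged.

The use of random signs along an ordering with few crossings comes from discrepancy theory (Matoušek et al., 1993).

## 2 Model and preliminaries

**Notation.** Let $[K]=\{1,\dots,K\}$ and $L=\log n$. We assume that $1\le C\le n$ and that $n$ exceeds a constant. Constants may depend on $\Pi$, $K$, and the parameters $\Delta,u$ below. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $L$.

An event holds *with high probability* if its failure probability can be made $n^{-c}$, for any fixed $c$, by adjusting constants. We use polynomially many such events, so their failures add $O(1)$ to the regret. An algorithm that cannot carry out a step serves the remaining users arbitrarily. We make the usual measurability assumptions. Proofs are in Appendix A.

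### 2.1 Anonymous contextual bandits

There is a context space $X$, a set of $K\ge2$ arms, and a known class $\Pi$ of at least two policies $\pi:X\to[K]$. An instance consists of a distribution $\mathcal D$ on $X$ and, for each pair $(x,a)$, a reward distribution on $[0,1]$ with mean $\mu(x,a)$. The instance is unknown to the learner.

Users $i=1,\dots,n$ arrive in order, with independent contexts $x_i\sim\mathcal D$. The learner sees $x_i$ and chooses an arm $a_i$. The user then receives an independently drawn reward $r_i$, which is hidden.

At any time the learner may request a *report* $\sum_{i\in G}r_i$. The group $G$ must consist of at least $C$ users who have been served with the same arm. No user may appear in two reports.

Except in Theorem 5, we make two assumptions, with fixed constants $0<\Delta\le1/8$ and $0<u\le1/(2K)$.

- **Clear favorites.** Some $\pi^*\in\Pi$ has $\mu(x,\pi^*(x))\ge\mu(x,a)+\Delta$ for all $x$ and all $a\ne\pi^*(x)$.
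- **User clusters.** Every arm $a$ has $\mathcal D(\pi^*=a)\ge u$.

So that the second assumption excludes no policy, we take $X$ to contain, for each arm $a$, an *anchor* context on which every policy chooses $a$. Anchors can be adjoined to any class. Only our lower bounds use them.

The regret is $\mathbb E\sum_i\big(\mu(x_i,\pi^*(x_i))-\mu(x_i,a_i)\big)$. We write $R(n,C)$ for its minimax value.

### 2.2 Policy classes

Throughout, the sets $\{x:\pi(x)=a\}$ have finite VC dimension. Their dual VC dimension is then also finite (Assouad, 1983). Let $d\ge2$ be an upper bound on it. We use four standard facts.

- **(F1)** On $m\ge2$ contexts, $\Pi$ produces $m^{O(1)}$ patterns of arms (Sauer's lemma).
- **(F2)** Let $\hat{\mathcal D}$ be the empirical distribution of $m\le n^{O(1)}$ independent contexts. With high probability, every Boolean combination $A$ of $O(1)$ sets $\{\pi=a\}$ satisfies $\mathcal D(A)\le2\hat{\mathcal D}(A)+O(L/m)$ and $\hat{\mathcal D}(A)\le2\mathcal D(A)+O(L/m)$ (see Boucheron et al., 2005).
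- **(F3)** Let $\nu$ be a finitely supported distribution on $\Pi$, and let $0<\alpha<1$. Then $X$ splits into $O(\alpha^{-d})$ parts such that $\nu(\pi(x)\ne\pi(x'))\le\alpha$ whenever $x,x'$ share a part (Haussler, 1995).
- **(F4)** Any $m$ contexts can be ordered so that every policy changes its arm $O(m^{1-1/d})$ times along the order (Chazelle and Welzl, 1989).

The *star number* $s$ is the supremum of all $k$ for which there are contexts $x_1,\dots,x_k$ and policies $\pi_0,\dots,\pi_k$ such that, for $i,j\in[k]$, we have $\pi_i(x_j)\ne\pi_0(x_j)$ exactly when $i=j$.

- **(F5)** Fix $\pi_0\in\Pi$. If some sets $\{\pi\ne\pi_0\}$ cover a finite set of contexts, then at most $s$ of them do. Indeed, in a minimal subcover each set has a context of its own.

Let $0<p\le1/4$ and $0<\rho<1$. A finite set $Z\subseteq X$ is *$(p,\rho)$-scattered* if there are a map $f:Z\to[K]$ and a finitely supported distribution $\nu$ on $\Pi$ such that the events $E_x=\{\pi:\pi(x)\ne f(x)\}$ satisfy
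$$p\le\nu(E_x)\le2p\quad(x\in Z),\qquad \nu(E_x\cap E_{x'})\le\rho p\quad(x\ne x'\in Z).$$
The *scatter number* $\mathrm{sc}(p,\rho)$ is the largest size of such a set.

For $\rho\le1/2$, two contexts of $Z$ with the same value of $f$ have $\nu(\pi(x)\ne\pi(x'))\ge p/2$. So (F3) gives
$$\mathrm{sc}(p,\rho)=O(p^{-d}).\tag{1}$$

We call $\Pi$ **scattered** if there is $\gamma>0$ such that $\mathrm{sc}(p,p^\gamma)\ge p^{-2-\gamma}$ for arbitrarily small $p$. The exponent 2 appears because errors of probability $p$ matter at horizons of about $p^{-2}$.

## 3 Anonymous Contextual Bandits

**Theorem 1 (Trichotomy).** *Every class $\Pi$ of finite VC dimension falls into exactly one of the following cases.*

1. *The star number is finite, and $R(n,C)=\tilde\Theta(C)$.*
2. *The star number is infinite and $\Pi$ is not scattered. Then, uniformly in $C$,*
$$\Omega\big(C+C^{1/4}\sqrt n\big)\le R(n,C)\le\big(C+C^{1/4}\sqrt n\big)\,n^{o(1)}.$$
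3. *The class is scattered. Then $R(n,C)=\tilde O(\sqrt{Cn})$. Moreover, there are $c>0$ and infinitely many integers $m$ such that $R(n,C)=\tilde\Omega(\sqrt{Cn})$ whenever $C\le m^c$ and $n=Cm$.*

The upper bounds are Corollary 1 and Theorem 4, and the lower bounds are Theorems 6 and 7. The bounds themselves show that cases 1 and 3 cannot overlap.

### 3.1 Feedback-eliciting sub-algorithms

The first sub-algorithm estimates the total reward of many subsets at once. Take an ordered list of $n^{O(1)}$ unreported users on one arm. Cut it into consecutive blocks of between $w$ and $2w$ users, where $w=\lceil4C+cL\rceil$ for a large constant $c$. A list shorter than $w$ is a single block. For a subset $S$, let $S^\times$ be the part of $S$ lying in blocks not contained in $S$.

**Lemma 1.** *Fix $n^{O(1)}$ subsets of the list. Using at most two reports per block, with high probability we can estimate $\sum_{i\in S}r_i$ for each of them within*
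$$O\big(L\sqrt{C|S^\times|}+CL^2\big).$$

The second sub-algorithm finds the common favorite of a small set of users. Put
$$\eta=\Delta/20,\qquad t=\lceil c_1\sqrt C\,L\rceil,$$
where $c_1$ is a large constant. A *cohort* is a set of $t$ users who were given independent uniformly random arms.

To *test* a cohort, do the following for each arm $b$.

1. Take $2C$ other unreported users on arm $b$, called *spares*. Pair them up and split each pair by a fair coin, obtaining sets $F$ and $F'$.
2. Request one report for $F$ together with the cohort members on arm $b$, and one for $F'$. Let $Y_b$ be the first report minus the second.

The outcome of the test is an arm maximizing $Y_b$.

**Lemma 2.** *If at least $(1-5\eta)t$ members of a cohort have favorite arm $a$, then with high probability the outcome is $a$.*

### 3.2 Decompositions of the context space

A policy is *$\alpha$-constant with value $a$* under a distribution $\lambda$ on contexts if $\lambda(\pi\ne a)\le\alpha$. A test rules out every policy that is nearly constant on the cohort with a value other than the outcome. We therefore want cohorts on which many policies are nearly constant but disagree with the consensus.

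Given a finitely supported distribution $\nu$ on $\Pi$, let $f(x)$ be a most likely value of $\pi(x)$, and let $\phi(x)=\nu(\pi(x)\ne f(x))$.

**Lemma 3.** *Let $B\ge1$, $0<\rho\le1/2$ and $0<\delta<1$. Suppose that $\mathrm{sc}(p,\rho)\le B/p^2$ for $\delta/2\le p\le1/4$. Then $\{x:\phi(x)>\delta\}$ can be partitioned into finitely many cells $A$, on each of which $f$ has a single value $f(A)$, such that the following hold with $\phi_A=\max_A\phi$.*

- *(a) We have $\sum_A\phi_A=O(B\rho^{-d}/\delta)$.*
- *(b) For every distribution $\lambda$ on a cell $A$, the policies that are $\eta$-constant under $\lambda$ with a value other than $f(A)$ have $\nu$-measure at least $\eta\rho\phi_A/4$.*
- *(c) For every such $\lambda$ and every arm $b\ne f(A)$, the policies that are $\eta$-constant under $\lambda$ with a value other than $b$ have $\nu$-measure at least $\eta/4$.*

The partition does not depend on $\mathcal D$. The learner can therefore decide on arrival whether a user belongs in a cohort.

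### 3.3 An algorithm for classes that are not scattered

Each stage of Algorithm 1 halves the error of the surviving policies. A stage consists of epochs, each of which tests at most $1/\varepsilon$ cohorts. If every outcome agrees with the consensus, part (b) of Lemma 3 removes many dissenting policies. Otherwise part (c) removes a constant fraction. Below, $c_2$ and $c_3$ are large constants.

**Algorithm 1** (inputs $n,C,B,\rho$). Set $\mathcal V=\Pi$. For $\varepsilon=1,\frac12,\frac14,\dots$, while $\varepsilon>C^{1/4}/\sqrt n$:

1. Set $N=\lceil c_2(B\rho^{-d}t/\varepsilon^2+C/\varepsilon)\rceil$. The *default rule* follows a fixed policy in $\mathcal V$ if $\varepsilon\le u/2$, and chooses uniformly random arms otherwise.
2. Serve $N$ users by default. Let $V\subseteq\mathcal V$ contain one representative of each pattern of arms on these users. Call two representatives *far* if they differ on at least $\varepsilon N/8$ of them.
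3. While $V$ contains a far pair, and for at most $c_3L/\rho$ epochs:
   - (i) Let $\nu$ be the law of a random member of a uniformly random far pair in $V$. Apply Lemma 3 with $\delta=\varepsilon/160$.
   - (ii) Serve $1/\varepsilon$ users by default, and mark the cells containing their contexts.
   - (iii) Serve $N$ more users. The first $t$ arrivals in each marked cell get uniformly random arms and form its cohort. Everyone else is served by default.
   - (iv) Test every complete cohort, using spares from step (iii). Remove from $V$ each policy that is $4\eta$-constant on some tested cohort with a value other than that cohort's outcome.
4. Keep in $\mathcal V$ the policies whose representatives remain in $V$.

After the last stage, follow any policy in $\mathcal V$.

**Theorem 2.** *Let $B\ge1$ and $0<\rho\le1/2$, and suppose that $\mathrm{sc}(p,\rho)\le B/p^2$ for $1/n\le p\le1/4$. Then Algorithm 1 has regret*
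$$O\big(B\rho^{-d-1}L^2\,(C+C^{1/4}\sqrt n)\big).$$

**Corollary 1.** *If $\Pi$ is not scattered, then $R(n,C)\le(C+C^{1/4}\sqrt n)\,n^{o(1)}$.*

### 3.4 Decision trees and halfspaces

For the following classes, the bounds are tight up to logarithms and hold at all large horizons.

**Theorem 3.** *Fix a dimension $D$.*

- *(a) For axis-parallel decision trees on $\mathbb R^D$ with at most $\ell$ leaves, where $\ell\ge3$ is fixed, $R(n,C)=\tilde\Theta(C+C^{1/4}\sqrt n)$.*
- *(b) For two arms and halfspaces in $\mathbb R^D$, there is $c>0$ such that*
$$R(n,C)=\begin{cases}\tilde\Theta(C)&\text{if }D=1,\\ \tilde\Theta(C+C^{1/4}\sqrt n)&\text{if }2\le D\le5,\\ \tilde\Theta(\sqrt{Cn})&\text{if }D\ge8\text{ and }C\le n^c.\end{cases}$$

**Open Problem 1.** Are halfspaces in dimensions 6 and 7 scattered?

### 3.5 Settings with fewer assumptions

The other two upper bounds in Theorem 1 need neither cohorts nor the user-cluster assumption.

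**Algorithm 2.** Set $\mathcal V=\Pi$. In phase $k=1,2,\dots$:

1. Serve $2^k$ users. If all of $\mathcal V$ agrees on a user's arm, use that arm. Otherwise use a uniformly random arm.
2. For $\pi,\pi'\in\mathcal V$, let $I(\pi,\pi')$ be the users of this phase on whom they differ. Apply Lemma 1 on each arm to estimate
$$K\sum_{i\in I(\pi,\pi')}r_i\big(\mathbf 1\{a_i=\pi(x_i)\}-\mathbf 1\{a_i=\pi'(x_i)\}\big).$$
3. Remove $\pi'$ if this estimate is positive for some $\pi$ with $|I(\pi,\pi')|\ge c_4CL^2$, where $c_4$ is a large constant.

**Theorem 4.** *If $s<\infty$, Algorithm 2 has regret $O(CL^3)$. For any $s$, committing to a surviving policy after the first phase with $2^k\ge L\sqrt{Cn}$ gives regret $O(L\sqrt{Cn})$.*

Now drop both assumptions of Section 2.1. Let $v(\pi)=\mathbb E\,\mu(x,\pi(x))$, and measure regret against $n\sup_\Pi v$.

**Theorem 5.** *The following hold for arbitrary mean rewards.*

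- *(a) From $n$ users given uniformly random arms, with high probability all values $v(\pi)$ can be estimated within $O\big(\sqrt{L/n}+CL^2n^{-1/2-1/(2d)}\big)$.*
- *(b) If $K=2$ and $s<\infty$, there is an algorithm with regret $O\big(\sqrt{nL}+CL^2n^{1/2-1/(2d)}\big)$.*

Without anonymity, the minimax regret in this setting is $\tilde\Theta(\sqrt n)$ (see Beygelzimer et al., 2011). Part (b) matches it for all $C\le n^{1/(2d)}$. When $s=\infty$, Theorem 6 below shows that a factor $C^{1/4}$ is unavoidable.

**Open Problem 2.** Without clear favorites, can the dependence on $C$ lie strictly between $C^{1/4}$ and $C^{1/2}$?

### 3.6 Lower bounds

Both $\sqrt n$ lower bounds start from a known policy and hide a small set of contexts on which it is wrong. The first shows that $\sqrt C$ experiments are needed to check even a set of identical users.

**Theorem 6.** *Every class has $R(n,C)=\Omega(C)$. If $s=\infty$, then also $R(n,C)=\Omega(C^{1/4}\sqrt n)$.*

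In a scattered class, the learner never meets enough related users to form a useful cohort.

**Theorem 7.** *If $\Pi$ is scattered, there are $c>0$ and infinitely many integers $m$ such that $R(n,C)=\Omega(\sqrt{Cn}/L^2)$ whenever $C\le m^c$ and $n=Cm$.*

The middle rate relies on pooling users over long periods. If each group must come from one round of at most $\sqrt{n/C}$ consecutive users, then every class with $s=\infty$ has regret $\tilde\Omega(\sqrt{Cn})$. We show this at the end of Appendix A.9.

## A Omitted proofs

### A.1 Proof of Lemma 1

If the list has fewer than $w$ users, return zero. The error is then at most $w=O(CL)$.

Otherwise, give each user an independent uniform sign $\sigma_i$ and split each block by sign. With high probability, both parts of every block have at least $w/4\ge C$ users. The two reports for a block $Q$ reveal $\sum_{j\in Q}r_j$ and $\sum_{j\in Q}\sigma_jr_j$.

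Let $Q$ contribute $\sum_{j\in Q}r_j$ to the estimate for $S$ if $Q\subseteq S$, and otherwise
$$\Big(\sum_{i\in S\cap Q}\sigma_i\Big)\Big(\sum_{j\in Q}\sigma_jr_j\Big).$$
The total error is $\sum_{i,j}M_{ij}\sigma_i\sigma_j$. Here $M_{ij}=r_j$ if $i\in S^\times$ and $j\ne i$ lies in the same block, and $M_{ij}=0$ otherwise.

The matrix $M$ has zero diagonal, $\|M\|_F^2\le2w|S^\times|$ and $\|M\|_{\rm op}\le2w$. Condition on the rewards. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), the error is $O(\|M\|_F\sqrt y+\|M\|_{\rm op}\,y)$ with probability at least $1-2e^{-y}$. Take $y=O(L)$ and a union bound. ∎

### A.2 Proof of Lemma 2

Condition on the cohort's contexts and the spares' rewards. Then $Y_b$ is a sum of $t+C$ independent terms in $[-1,1]$. Its mean satisfies $\mathbb E[KY_b]=\sum_i\mu(x_i,b)$, where the sum is over the cohort.

By Hoeffding's inequality, with high probability every $KY_b$ is within $O(\sqrt{(t+C)L})$ of its mean. This is less than $\Delta t/4$ when $c_1$ is large.

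For $b\ne a$, the mean of $KY_a$ exceeds that of $KY_b$ by at least $(1-5\eta)\Delta t-5\eta t\ge\Delta t/2$. Hence $Y_a>Y_b$. ∎

### A.3 Proof of Lemma 3

Write $E_x=\{\pi:\pi(x)\ne f(x)\}$. All sets of contexts below are intersected with $\{\phi>\delta\}$, and every part is further split by the value of $f$.

**Contexts with $\phi>\eta/2$.** Apply (F3) with $\alpha=\eta^2/4$. This gives $O(1)$ cells.

Fix a cell $A$, a context $x\in A$ and a distribution $\lambda$ on $A$. By Markov's inequality, the policies with $\lambda(\pi\ne\pi(x))>\eta$ have measure at most $\eta/4$. For every arm $b$, the policies with $\pi(x)\ne b$ have measure at least $\phi(x)>\eta/2$. Subtracting proves both (b) and (c).

**Contexts with $\phi\le\eta/2$.** Divide these into levels $X_p=\{p<\phi\le2p\}$, for $p=\eta/4,\eta/8,\dots$ with $p>\delta/2$.

In each level, choose a maximal set $Z\subseteq X_p$ that is $(p,\rho)$-scattered with respect to this $\nu$ and $f$. Then $|Z|\le B/p^2$. By maximality, every $x\in X_p$ can be assigned to some $z\in Z$ with
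$$\nu(E_x\cap E_z)>\rho p.\tag{2}$$
For $x\in Z$ we take $z=x$.

Partition the contexts assigned to $z$ by applying (F3) to the conditional distribution $\nu(\cdot\mid E_z)$, with $\alpha=\eta\rho/4$. Level $p$ then has $O(B\rho^{-d}/p^2)$ cells, each with $\phi_A\le2p$. Summing over levels proves (a).

For (b), fix a cell $A$ assigned to $z$, a context $x\in A$, and $\lambda$. Since $\nu(E_z)\le2p$, every $x'\in A$ satisfies
$$\nu\big(E_z\cap\{\pi(x')\ne\pi(x)\}\big)\le\eta\rho p/2.$$
By Markov's inequality, the policies in $E_z$ with $\lambda(\pi\ne\pi(x))>\eta$ have measure at most $\rho p/2$. By (2), the remaining policies of $E_x\cap E_z$ have measure at least $\rho p/2\ge\rho\phi_A/4$. Each of them is $\eta$-constant with value $\pi(x)\ne f(A)$.

For (c), note that $\mathbb E_\nu\,\lambda(\pi\ne f(A))\le\eta/2$. So at least half of $\nu$ is $\eta$-constant with value $f(A)\ne b$. ∎

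### A.4 Proofs of Theorem 2 and Corollary 1

We may assume $B\rho^{-d-1}\le\sqrt n$, since otherwise the bound is trivial. All sample sizes are then polynomial in $n$. We let the stream of users continue until all stages are complete, which can only increase the regret.

We show that, with high probability, each stage begins with
$$\pi^*\in\mathcal V\qquad\text{and}\qquad\mathcal D(\pi\ne\pi^*)\le\varepsilon\quad\text{for all }\pi\in\mathcal V.\tag{3}$$
This holds for $\varepsilon=1$. Assume it holds at the start of some stage.

**There are enough spares.** The default rule chooses each arm with probability at least $u/2$. With high probability, it would give each arm to at least $uN/4$ of the users in step (iii).

Cohorts divert at most $t/\varepsilon$ users, and the tests need at most $2C/\varepsilon$ spares per arm. For large $c_2$, all tests can be run.

**The representative of $\pi^*$ survives.** Call it $\tilde\pi$. By (F2), $\mathcal D(\tilde\pi\ne\pi^*)=O(L/N)$. With high probability, $\tilde\pi$ and $\pi^*$ therefore differ on $O(L)$ users in each epoch. This is at most $\eta t$ for large $c_1$.

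If $\tilde\pi$ is $4\eta$-constant on a cohort with value $a$, then $\pi^*$ is $5\eta$-constant there with the same value. By Lemma 2 the outcome is $a$, so $\tilde\pi$ is not removed.

**Each epoch removes an expected $\Omega(\rho)$ fraction of the far pairs.** By (F2) and $N\ge c_2L/\varepsilon$, far policies differ on a set of probability at least $\varepsilon/20$. A random far pair differs at $x$ with probability at most $2\phi(x)$. Hence $\mathbb E_{\mathcal D}\,\phi\ge\varepsilon/40$.

Call a cell *heavy* if $\mathcal D(A)\ge2t/N$. Contexts outside all cells contribute at most $\varepsilon/160$ to $\mathbb E_{\mathcal D}\,\phi$. By Lemma 3(a), the cells that are not heavy contribute at most
$$\frac{2t}{N}\sum_A\phi_A=O\Big(\frac{B\rho^{-d}t}{\varepsilon N}\Big)\le\frac{\varepsilon}{160}.$$
Therefore $\sum_{A\text{ heavy}}\mathcal D(A)\phi_A\ge\varepsilon/80$.

For $\pi\in V$, let $W_\pi$ be the total probability of the heavy cells $A$ such that $\pi$ is $\eta$-constant under $\mathcal D(\cdot\mid A)$ with a value other than $f(A)$. Lemma 3(b) gives
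$$\mathbb E_\nu W_\pi\ge\eta\rho\varepsilon/320.\tag{4}$$

We also need an upper bound on $W_\pi$. If $\pi(x)\ne f(x)$, then a policy $\pi'\sim\nu$ differs from $\pi$ at $x$ with probability at least $1/2$. By (3),
$$\mathcal D(\pi\ne f)\le2\,\mathbb E_{\pi'}\mathcal D(\pi\ne\pi')\le4\varepsilon.$$
It follows that $W_\pi\le4\varepsilon/(1-\eta)\le5\varepsilon$.

Call $\pi$ *exposed* if it is $4\eta$-constant on the complete cohort of some cell $A$, with a value other than $f(A)$. Step (ii) marks one of the cells counted in $W_\pi$ with probability at least
$$1-e^{-W_\pi/\varepsilon}\ge\frac{W_\pi}{6\varepsilon}.$$

Consider the first such marked cell. Its cohort is incomplete with probability at most $1/4$, by Chebyshev's inequality. Its first $t$ arrivals are independent draws from $\mathcal D(\cdot\mid A)$. By Markov's inequality, $\pi$ departs from its usual value on more than $4\eta t$ of them with probability at most $1/4$.

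Thus $\pi$ is exposed with probability at least $W_\pi/(12\varepsilon)$. By (4), the expected $\nu$-measure of the exposed policies is $\Omega(\rho)$.

If every test has outcome $f(A)$, all exposed policies are removed. Otherwise some outcome is $b\ne f(A)$. Then Lemma 3(c), applied to that cohort's empirical distribution, shows that measure at least $\eta/4$ is removed.

In both cases the removed measure is at least $\eta/4$ times the exposed measure. The fraction of far pairs that lose a member is at least the removed measure, which proves the claim.

**The stage halves the error.** By (F1) there are initially $n^{O(1)}$ far pairs. After $c_3L/\rho$ epochs, with high probability none remain.

Every policy kept in step 4 then differs from $\pi^*$ on fewer than $\varepsilon N/8$ of the users of step 2. By (F2), its error is at most $\varepsilon/4+O(L/N)\le\varepsilon/2$. This establishes (3) for the next stage.

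**Regret.** A user served by default costs $O(\varepsilon)$ in expectation, and at most $t/\varepsilon$ users per epoch join cohorts. So each epoch, and also step 2, costs
$$O(\varepsilon N+t/\varepsilon)=O(B\rho^{-d}t/\varepsilon+C).$$
There are $O(L/\rho)$ epochs per stage and $O(L)$ stages. The values $1/\varepsilon$ sum to $O(\sqrt n/C^{1/4})$. The final policy costs at most $C^{1/4}\sqrt n$. Adding these terms proves Theorem 2. ∎

For Corollary 1, fix $\gamma>0$. Since $\Pi$ is not scattered, there is $p_0>0$ such that, for $1/n\le p\le p_0$,
$$\mathrm{sc}(p,n^{-\gamma})\le\mathrm{sc}(p,p^\gamma)<p^{-2-\gamma}\le n^\gamma/p^2.$$
For $p>p_0$, (1) bounds the scatter number by a constant. Apply Theorem 2 with $\rho=n^{-\gamma}$ and $B=O(n^\gamma)$. The resulting factor is $O(n^{(d+2)\gamma}L^2)$, and $\gamma$ is arbitrary. ∎

### A.5 Proof of Theorem 3

To bound a scatter number, we may restrict $Z$ to contexts with a common value $a$ of $f$, losing a factor $K$. Write $S_\pi=\{x\in Z:\pi(x)\ne a\}$, and assume $p\ge1/n$.

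**Decision trees.** Trees with three leaves include intervals, so $s=\infty$.

Suppose $Z$ is $(p,\rho)$-scattered. By passing to a subset, assume $|Z|\le n^2$. Rank $Z$ along each axis, and call a product of dyadic intervals of ranks a *canonical box*. There is $\Lambda=O(L^D)$ such that:

- each context lies in at most $\Lambda$ canonical boxes;
- each $S_\pi$ is a disjoint union of at most $\Lambda$ canonical boxes intersected with $Z$, which we call its pieces.

Suppose $|Z|\ge2\Lambda/p$. We have $\mathbb E_\nu|S_\pi|\ge p|Z|$, and at most $\Lambda\le p|Z|/2$ members of $S_\pi$ are alone in their piece. So some $x$ shares a piece with another context with probability at least $p/2$.

One particular box is that piece with probability at least $p/(2\Lambda)$. This contradicts scatteredness when $\rho=1/(4\Lambda)$. Since $2\Lambda/p\le n^2$, we conclude that $\mathrm{sc}(p,\rho)\le2K\Lambda/p$. Theorems 2 and 6 give (a).

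**Halfspaces with $D=1$.** For fixed $\pi_0$, the sets $\{\pi\ne\pi_0\}$ form at most four nested families. A star uses at most one set from each, so $s\le4$. Theorems 4 and 6 apply.

**Halfspaces with $2\le D\le5$.** Points on a circle show that $s=\infty$.

Let $Z$ be $(p,1/2)$-scattered. By (1), $|Z|=n^{O(1)}$. Sample $r=O(L/p)$ policies from $\nu$. With positive probability they separate every pair in $Z$, and each context lies in at most $k=O(L)$ of the $r$ halfspaces $\{\pi\ne a\}$.

By Clarkson and Shor (1989), the points lying in at most $k$ of $r$ halfspaces in $\mathbb R^D$ realize $O(r^{\lfloor D/2\rfloor}k^{\lceil D/2\rceil})$ patterns. Thus $|Z|=\tilde O(p^{-2})$, and Theorems 2 and 6 apply.

**Halfspaces with $D\ge8$.** We use the standard lifting of incidences to halfspaces by squaring. Take contexts $(x,y,z)\in[k^3]\times[k^2]\times[k^4]$. Take policies indexed by $a\in[k]$ and integers $-2k^4<b\le k^4$. Policy $(a,b)$ chooses arm 2 exactly when
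$$(z-ax-a^2y-b)^2\le1/2.$$
This is a halfspace in the eight coordinates $x,\ y,\ z,\ z^2,\ xz,\ x^2-2yz,\ xy,\ y^2$.

Let $\nu$ be uniform on these policies and let $f\equiv1$. For each context and each $a$, exactly one $b$ gives arm 2. So each event $E_{(x,y,z)}$ has probability $p=1/(3k^4)$.

Two distinct polynomials of degree at most two agree at no more than two values of $a$. Hence these $k^9$ contexts are $(p,2/k)$-scattered, and $\Pi$ is scattered with $\gamma=1/5$.

Each policy chooses arm 2 on at most a $3p$ fraction of the contexts. The scale $\sigma$ in the proof of Theorem 7 therefore lies in $[p/2,3p]$. As $k$ varies, the resulting values of $m$ come within a constant factor of every large integer. Since $R(n,C)$ is nondecreasing in $n$, the lower bound holds for all large $n$ and $C\le n^c$. Theorem 4 gives the upper bound. ∎

### A.6 Proof of Theorem 4

Condition on the contexts of a phase, and write $I=I(\pi,\pi')$. All users in $I$ receive random arms. So the quantity in step 2 has mean
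$$\sum_{i\in I}\big(\mu(x_i,\pi(x_i))-\mu(x_i,\pi'(x_i))\big).$$
It is a combination of $2K$ reward totals over subsets of $I$. By Hoeffding's inequality, (F1) and Lemma 1, with high probability every estimate is within $O(L\sqrt{C|I|}+CL^2)$ of this mean. The error is less than $\Delta|I|$ when $|I|\ge c_4CL^2$.

The mean is at most $-\Delta|I|$ if $\pi'=\pi^*$, and at least $\Delta|I|$ if $\pi=\pi^*$. So $\pi^*$ survives, and every survivor differs from it on fewer than $c_4CL^2$ users of the phase.

By (F2), the survivors of phase $k$ have error $O(CL^2/2^k)$. Committing then costs $O(2^k+nCL^2/2^k)$ in total, which proves the second claim.

By (F2) again, each survivor differs from $\pi^*$ on $O(CL^2)$ users of the next phase. The users who receive random arms form the union of these sets. By (F5) there are $O(sCL^2)$ of them. Everyone else receives their favorite arm. Summing over $O(L)$ phases proves the first claim. ∎

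### A.7 Proof of Theorem 5

Take at most $m$ served, unreported users. Order those on each arm $a$ by (F4), and apply Lemma 1 to the sets $S=\{i:\pi(x_i)=a\}$. Each such set cuts $O(m^{1-1/d})$ blocks, so $|S^\times|=O(CLm^{1-1/d})$. With high probability, we therefore know $\sum_ir_i\mathbf 1\{a_i=\pi(x_i)\}$ for every $\pi$ within
$$O\big(CL^2m^{1/2-1/(2d)}\big).\tag{5}$$

**(a)** Multiply this sum by $K/n$. By the standard VC uniform convergence bound, the result is within $O(\sqrt{L/n})$ of $v(\pi)$ for every $\pi$. Adding the error from (5) proves the claim.

**(b)** Use phases of $m=2^k$ users, and keep a set $\mathcal V$ of survivors, initially $\Pi$.

At the start of a phase, pick $\pi_0\in\mathcal V$. By (F5), we can choose $\pi_1,\dots,\pi_s\in\mathcal V$, with repetitions allowed, such that
$$U=\bigcup_{j=1}^s\{\pi_j\ne\pi_0\}$$
contains every context of the previous phase on which $\mathcal V$ is not unanimous. By (F2), each $\pi\in\mathcal V$ differs from $\pi_0$ outside $U$ with probability $O(L/m)$.

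Serve each user with a uniformly random one of $\pi_0,\dots,\pi_s$. At $x\in U$, each of the two arms then has a known probability $q(a\mid x)\ge1/(s+1)$. *Select* a user with $x_i\in U$ with probability $1/((s+1)q(a_i\mid x_i))$.

The quantity
$$\frac{s+1}{m}\sum_{i\text{ selected}}r_i\mathbf 1\{a_i=\pi(x_i)\}$$
has mean $\mathbb E[\mathbf 1_U(x)\mu(x,\pi(x))]$. On $\mathcal V$, this mean equals $v(\pi)$ up to a common constant and an error $O(L/m)$. By uniform convergence and (5), we know all values on $\mathcal V$, up to that constant, within
$$\varepsilon_k=O\big(\sqrt{L/m}+CL^2m^{-1/2-1/(2d)}\big).$$

Keep the policies whose estimate is within $3\varepsilon_k$ of the largest. A fixed policy within $1/n$ of optimal always survives, and every survivor is within $O(\varepsilon_k)$ of optimal. The next phase follows only survivors. The regret is therefore $O(\sum_k2^k\varepsilon_k)$, which is the stated bound. ∎

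### A.8 Proof of Theorem 6

We first describe the instances used for both lower-bound theorems. Fix a policy $\pi_0$ and a finite set $Z$ of contexts. Let $\mathcal D$ put half its mass uniformly on $Z$ and half uniformly on the anchors. All rewards are Bernoulli.

In the *null instance*, the mean is $1/2$ for arm $\pi_0(x)$ and $3/8$ for every other arm. *Instance $\pi$* raises the mean of $(x,\pi(x))$ to $5/8$ wherever $\pi(x)\ne\pi_0(x)$. All these instances satisfy both assumptions.

Call a user a *probe* if $a_i\ne\pi_0(x_i)$. In the null instance each probe costs $1/8$. In instance $\pi$, each user with $\pi(x_i)\ne\pi_0(x_i)$ who is not a probe costs $1/8$. Only probes can have different reward distributions in the two instances.

**Lemma 4.** *Consider $M$ independent Bernoulli variables with means in $[3/8,5/8]$, of which $j$ designated ones have mean $3/8$. Let $P$ be the law of their sum. Let $Q$ be its law after those $j$ means are raised to $5/8$. Then $\mathrm{KL}(P\|Q)\le j^2/M$.*

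*Proof.* Assume $j\ge1$. An undesignated variable with mean $q$ is an equal mixture of Bernoulli variables with means $5/8$ and $2q-5/8$. Reveal the mixture choices and the values drawn from the second component. This cannot decrease the divergence.

What remains is a sum of $M'=j+\mathrm{Bin}(M-j,1/2)$ variables, all with mean $5/8$ under $Q$. Let $\psi_i$ be their standardized versions under $Q$. The likelihood ratio of the vector is $\prod_{i\le j}(1-\beta\psi_i)$, where $\beta=\sqrt{4/15}$.

The likelihood ratio of the sum is the average of this product over permutations. Since products of distinct $\psi_i$ are orthonormal,
$$1+\chi^2=\sum_{l=0}^j\beta^{2l}\binom jl^2\Big/\binom{M'}l\le\Big(1+\frac{\beta^2j}{M'}\Big)^j.$$
The conditional divergence is thus at most $\ln(1+\chi^2)\le\beta^2j^2/M'$. Finally, $M'$ stochastically dominates $1+\mathrm{Bin}(M-1,1/2)$, so $\mathbb E[1/M']\le2/M$. ∎

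Reports involve disjoint sets of users. By the chain rule, the divergence from the null transcript to the transcript in instance $\pi$ therefore satisfies
$$\mathrm{KL}_\pi\le\mathbb E_0\sum_G\frac{j_\pi(G)^2}{|G|}.\tag{6}$$
Here the sum is over reported groups, and $j_\pi(G)$ counts the probes in $G$ with $\pi(x_i)\ne\pi_0(x_i)$.

**The bound $\Omega(C)$.** Let $Z$ be one context at which two policies $\pi_0,\pi$ differ. The first $C$ users are served before any report is possible. They incur regret $\Omega(C)$ in one of the two instances.

**The bound $\Omega(C^{1/4}\sqrt n)$.** Put $\tau=\sqrt C/4$ and $k=\lceil\sqrt{n/\tau}\rceil$. Let $Z=\{z_1,\dots,z_k\}$ be a star with policies $\pi_0,\dots,\pi_k$. Let $g_l$ count the probes with context $z_l$.

If $\sum_l\mathbb E_0g_l\ge k\tau/10$, the null regret is $\Omega(\sqrt{n\tau})$, as required. Otherwise some $l$ has $\Pr_0(g_l>\tau)\le0.1$.

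Stop the transcript as soon as $g_l$ exceeds $\tau$. The reports made until then contain at most $\tau$ probes with context $z_l$ in total. By (6), the stopped transcripts have divergence at most $\tau^2/C=1/16$. By Pinsker's inequality, $g_l\le\tau$ with probability at least $0.7$ in instance $\pi_l$.

With probability at least $0.9$, the number of users with context $z_l$ is at least $n/(4k)\ge\sqrt{n\tau}/8\ge2\tau$. When both events occur, at least half of these users get the wrong arm. The regret in instance $\pi_l$ is therefore $\Omega(\sqrt{n\tau})$. ∎

### A.9 Proof of Theorem 7

We may take $\gamma\le1$ in the definition of a scattered class. Choose a small $p$ and a $(p,p^\gamma)$-scattered set of size at least $p^{-2-\gamma}$.

Some policy $\pi_0$ agrees with $f$ on at least half of this set. Let $Z$ be the part on which it agrees. Let $h_\pi$ be the fraction of $Z$ on which $\pi\ne\pi_0$, so that $\mathbb E_\nu h_\pi\ge p$.

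**Choosing a scale.** Put $\Lambda=\lceil\log_2(4/p)\rceil$. Policies with $h_\pi<p/2$ contribute at most $p/2$ to this mean. So there is $\sigma\ge p/2$ with
$$\nu(\sigma\le h_\pi<2\sigma)\ge\frac{p}{4\Lambda\sigma}.$$
Let $\nu'$ be $\nu$ conditioned on this event. For distinct $x,x'\in Z$,
$$\nu'(E_x)\le8\Lambda\sigma,\qquad\nu'(E_x\cap E_{x'})\le4\Lambda\sigma p^\gamma.\tag{7}$$

It follows that $\sigma^2\le\mathbb E_{\nu'}h_\pi^2\le4\Lambda\sigma p^\gamma+8\Lambda\sigma/|Z|$. Hence $\sigma\le p^{\gamma/2}$ for small $p$.

Set $m=\lceil\sigma^{-2}\rceil$. Then $m\to\infty$ as $p\to0$, and we have $\Lambda=O(\log m)$ and $m\le5p^{-2}$. Let $C\le m^{\gamma/4}$ and $n=Cm$. For small $p$, this gives $p^\gamma\le1/C$ and $n\le|Z|$.

**Bounding the information.** Use the instances of Appendix A.8. Since $n\le|Z|$, with probability at least $1-n^{-4}$ no context of $Z$ occurs more than $b=O(L)$ times.

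On this event, consider a reported group $G$ with $g_G$ probes. By (7) and $|G|\ge\max(C,g_G)$,
$$\mathbb E_{\pi\sim\nu'}\frac{j_\pi(G)^2}{|G|}\le\frac{g_G\,(8\Lambda\sigma b+4\Lambda\sigma p^\gamma g_G)}{|G|}\le\frac{12\Lambda\sigma b}{C}\,g_G.$$
Let $g$ be the total number of probes. The sum in (6) never exceeds $n$, so
$$\mathbb E_{\nu'}\mathrm{KL}_\pi\le O(\sigma L^2/C)\,\mathbb E_0g+n^{-3}.$$

**Bounding the regret.** Let $c'$ be a small constant. If $\mathbb E_0g\ge c'C/(\sigma L^2)$, the null regret is $\Omega(\sqrt{Cn}/L^2)$, as required.

Otherwise some $\pi$ in the support of $\nu'$ has $\mathrm{KL}_\pi\le1/50$. Since $C/\sigma\le\sigma n$, Markov's inequality gives $\Pr_0(g>\sigma n/8)\le0.1$. By Pinsker's inequality, $g\le\sigma n/8$ with probability at least $0.8$ in instance $\pi$.

With probability at least $0.9$, at least $\sigma n/4$ users have $\pi(x_i)\ne\pi_0(x_i)$. When both events occur, at least $\sigma n/8$ users get the wrong arm. The regret is then $\Omega(\sigma n)=\Omega(\sqrt{Cn})$. ∎

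**Groups confined to rounds.** Suppose $s=\infty$ and each round has at most $\sqrt{n/C}$ users. Take a star of size $k=\lfloor\sqrt{n/C}\rfloor$. Let $\sigma=1/k$, and let $\nu'$ be uniform on $\pi_1,\dots,\pi_k$.

The events $E_x$ are disjoint and have probability $\sigma$. With high probability, no context of the star occurs more than $O(L)$ times in any one round, and hence in any one group. The last two steps of the proof apply unchanged and give regret $\Omega(\sqrt{Cn}/L^2)$.
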